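# SELECTED-OUTPUT ATTRIBUTION FROM A SINGLE CUTOFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deleting training data can change which model wins validation. Anonymous (2027) determines the deletion effects compatible with interval bounds on the candidates, under an ordered tie rule, and computes their minimax radius. We prove the full theorem with fewer arguments. When scores are paired with menu indices, a candidate can win at a given score exactly when its pair does not exceed one common cutoff. This equivalence replaces separate proofs of containment, necessity, and sufficiency. One identity then gives the minimax radius. The cutoff also proves adaptive safety without induction, and shows that conditioning on winning is sharp under first-order validation information. The original proof is already elementary and our ingredients are classical, so the simplification is one of structure.

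## 1 INTRODUCTION

A training procedure that selects among several models may select a different one after a deletion. If the candidates have been refitted only approximately, their scores and predictions are known only within bounds. Which deletion effects do those bounds allow, and how accurately can one number represent them?

Theorem 2 of Anonymous (2027) answers both questions. We treat it as that paper's main theorem, since its algorithm and guarantees rest on it. Its proof first encloses the true winner. It then proves necessity and sufficiency of a feasibility condition, handling weak and strict comparisons in each direction. Finally, it bounds the minimax error from both sides.

We ask instead when a candidate can win *with a specified score*. Once that score is fixed, the rivals impose separate constraints. Ordering score–index pairs combines these constraints, ties included, into one inequality.

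Section 3 contains the complete proof, which uses no lemma from the original paper or elsewhere. Section 4 proves that paper's other two main-text theorems. Sections 5 and 6 identify what is shortened and what is inherited.

## 2 THE DELETION EFFECT AND THE AVAILABLE INFORMATION

Fix a deletion $G$ and an ordered menu $\{1,\dots,K\}$. Exact refitting would give candidate $h$ a validation score $v_h$ and an output $f_h$. Let $F_0$ be the selected output before deletion. The winner and the attribution are

$$h_*=\min\arg\min_h v_h,\qquad \Delta_G=f_{h_*}-F_0 .$$

The available information consists of valid closed, bounded intervals

$$v_h\in[L_h,U_h],\qquad f_h\in[a_h,b_h],\qquad F_0\in[\underline F_0,\overline F_0]. \tag{1}$$

Any of these may be a single point. A winner or attribution is *feasible* if some choice of numbers satisfying (1) produces it. This is the independent-interval model of Anonymous (2027). The true values form one such choice, whatever dependence the training data impose on them.

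Put $u=\min_jU_j$, $\mathcal S=\{h:L_h\le u\}$, and

$$\mathcal S_{\rm tie}=\{h: L_h\le U_j\text{ for all }j,\ \ L_h<U_j\text{ for all }j<h\}\subseteq\mathcal S. \tag{2}$$

## 3 A CUTOFF FOR THE SELECTED OUTPUT

**Theorem 1** (Exact feasible set, enclosure, and minimax radius; Anonymous, 2027, Theorem 2)**.**

*(i) The set of feasible winners is $\mathcal S_{\rm tie}$, and the set of feasible attributions is*

$$Y=\bigcup_{h\in\mathcal S_{\rm tie}}[a_h-\overline F_0,\ b_h-\underline F_0].$$

*(ii) The true winner lies in $\mathcal S$, and*

$$\Delta_G\in I_G=\Big[\min_{h\in\mathcal S}a_h-\overline F_0,\ \max_{h\in\mathcal S}b_h-\underline F_0\Big].$$

*(iii) Both $Y$ and its convex hull $[y_-,y_+]$ have minimax absolute-error radius $(y_+-y_-)/2$, attained at the midpoint.*

*Proof.* Call $(v_j,j)$ the *key* of candidate $j$. Order keys lexicographically, so that the least key wins, and define the *cutoff* $m=\min_j(U_j,j)$.

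Fix $h$ and $v\in[L_h,U_h]$. The rivals' scores can be chosen separately, and the greatest key available to $j$ is $(U_j,j)$. Hence

$$h\text{ can win with score }v\iff (v,h)\le(U_j,j)\text{ for all }j\iff (v,h)\le m, \tag{3}$$

where the comparison with $j=h$ holds automatically. Some $v$ passes this test exactly when $L_h$ does, and the test at $v=L_h$ is the condition in (2).

Outputs and baseline do not affect who wins. Each feasible winner therefore contributes the whole difference set $[a_h,b_h]-[\underline F_0,\overline F_0]$, which is convex with extremes $a_h-\overline F_0$ and $b_h-\underline F_0$. This proves (i). Part (ii) follows because the truth is feasible and $\mathcal S_{\rm tie}\subseteq\mathcal S$.

Over either $Y$ or its hull, the worst error of an estimate $z$ is

$$\max\{z-y_-,\ y_+-z\}=\frac{y_+-y_-}{2}+\Big|z-\frac{y_-+y_+}{2}\Big|, \tag{4}$$

which proves (iii). □

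**Three candidates, one cutoff.** The score intervals $[0.2,0.3]$, $[0.1,0.2]$, and $[0.2,0.4]$ give $m=(0.2,2)$. Candidates one and three have the same lower score, but $(0.2,1)<m<(0.2,3)$. Thus the feasible winners are candidates one and two. With exact outputs $0,1,5$ and baseline zero, $Y=\{0,1\}$ and $I_G=[0,5]$. Sharpness concerns the hull of $Y$, which can be narrower than $I_G$.

### 3.1 SCORES AND OUTPUTS THAT SHARE A PARAMETER

Equation (3) uses only the greatest score available to each rival. It therefore survives any coupling between a candidate's own score and output.

Anonymous (2027) uses the following coupling. Candidate $h$ has parameter $\theta_h=c_h+e$ with $\|e\|\le\rho_h$. Its output is $t_h^\top\theta_h$ and its score is $V_h(\theta_h)$. On this ball, $V_h$ is convex with a $\beta_h$-Lipschitz gradient. The value $w_h=V_h(c_h)$ and gradient $d_h=\nabla V_h(c_h)$ are known. The resulting score bounds and *dome* are

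$$L_h=w_h-\|d_h\|\rho_h,\qquad U_h=w_h+\|d_h\|\rho_h+\tfrac12\beta_h\rho_h^2, \tag{5}$$

$$C_h=\{e:\|e\|\le\rho_h,\ \ w_h+d_h^\top e\le u\}.$$

Convexity gives $w_h+d_h^\top e\le v_h$, so the true displacement lies in $C_h$ whenever $v_h\le u$. The original paper proves that the dome bounds are safe but does not extend its sharpness theorem to them. The cutoff supplies this extension.

**Proposition 2** (Sharpness of conditioning on winning)**.** *Let the parameters, validation functions, and baseline vary independently, subject only to the information above and the baseline interval. The closure of the feasible attribution set is*

$$\bigcup_{h\in\mathcal S_{\rm tie}}\{t_h^\top(c_h+e):e\in C_h\}\ -\ [\underline F_0,\overline F_0].$$

*The midpoint of its convex hull is minimax for absolute error.*

The proof applies (3) to the tangent score $w_h+d_h^\top e$. Appendix A gives the details.

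## 4 SAFETY AND WORK UNDER REFINEMENT

Algorithm 1 of Anonymous (2027) begins with every candidate active. Its round $k=0,1,\dots$ has the following form.

1. Obtain valid score and output intervals for the active candidates, and intersect them with their predecessors.
2. Compute the cutoff $m=(u,p)$ over the active candidates. Discard $h$ if $(L_h,h)>m$. This is the test (2) on the active set.
3. Obtain conditional output intervals, which must contain $f_h$ if $h=h_*$ and $v_h\le u$. The dome bounds qualify. Let $Q_h$ be the intersection of all output intervals obtained for $h$, of either kind. Discard $h$ if $Q_h$ is empty.
4. Form $I^{(k)}=\operatorname{conv}\big(\bigcup_hQ_h\big)-[\underline F_0,\overline F_0]$ over the survivors. Return it and its midpoint if its width is at most $2\varepsilon$. Otherwise refine survivors and continue.

If the budget runs out, only the enclosure is returned. For vector outputs, intervals and hulls are formed coordinatewise, and width means the greatest coordinate width. Write $v_*=v_{h_*}$.

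**Theorem 3** (Adaptive safety; Anonymous, 2027, Theorem 4)**.** *Under any refinement schedule, with or without ties, $h_*$ is never discarded and every $I^{(k)}$ contains $\Delta_G$. A returned midpoint has error at most $\varepsilon$ in each coordinate.*

*Proof.* Every valid upper bound, for any candidate in any round, satisfies $(v_*,h_*)\le(v_j,j)\le(U_j,j)$. Every cutoff therefore satisfies

$$(L_{h_*},h_*)\le(v_*,h_*)\le m.$$

The winner thus passes step 2 and meets the premise of every conditional interval. Hence $f_{h_*}\in Q_{h_*}$, so it passes step 3 and $\Delta_G\in I^{(k)}$. The midpoint is within half the width of $\Delta_G$. □

For the work bound, put $d_0=\overline F_0-\underline F_0$ and

$$\omega(t)=\operatorname{diam}\{f_h:v_h-v_*\le t\}.$$

For vector outputs, maximize both quantities over coordinates.

**Theorem 4** (Refinement work; Anonymous, 2027, Theorem 5)**.** *Refine every survivor once between rounds. Suppose that $k$ refinements give score width at most $Bq^k$ and unconditional output width at most $Aq^k$, where $A,B>0$ and $0<q<1$. Then*

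$$\operatorname{diam}I^{(k)}\le\omega(2Bq^k)+2Aq^k+d_0. \tag{6}$$

*If the right side is at most $2\varepsilon$ at $k=T$, the procedure stops by round $T$. It uses at most $\sum_h\min\{T,\tau_h\}$ refinements, where $\tau_h=\min\{k\ge0:2Bq^k<v_h-v_*\}$ and $\min\varnothing=\infty$.*

*Proof.* Since $h_*$ is active, each survivor $h$ of round $k$ satisfies

$$v_h-Bq^k\le L_h\le U_{h_*}\le v_*+Bq^k. \tag{7}$$

The survivors' true outputs thus have diameter at most $\omega(2Bq^k)$. Each $Q_h$ lies in an unconditional interval, so its points are within $Aq^k$ of $f_h$. Subtracting the baseline adds $d_0$, which gives (6) and the stopping claim. Inequality (7) also gives $k<\tau_h$. Candidate $h$ is therefore refined only after rounds $k<\min\{T,\tau_h\}$. □

Inequality (7) is the original paper's argument. We include it for completeness and claim no simplification of that step.

## 5 COMPARISON WITH THE ORIGINAL PROOF

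Table 1 compares Section 3 with Appendix B.1 of Anonymous (2027), the only earlier proof of the full theorem that we know.

Table 1: The six arguments of the original proof and the three that replace them.

| Claim | Original argument | Present argument |
|---|---|---|
| Necessity of (2) | Weak comparisons, then strict ones for earlier indices | Equivalence (3) |
| Sufficiency of (2) | A score vector checked against both kinds of comparison | Included in (3) |
| Containment | A separate inequality chain | Immediate from (i) |
| Baseline subtraction | Continuous image of a rectangle | The same fact, by convexity |
| Minimax lower bound | Triangle inequality | Identity (4) |
| Minimax upper bound | Midpoint estimate | Included in (4) |

The shorter argument also gives more information. Equation (3) identifies every score at which a candidate can win, which is what Proposition 2 needs. Identity (4) shows that the scalar minimax estimate is unique. Since the true winning key is at most every cutoff, safety needs no induction over rounds or second treatment of ties.

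## 6 RELATED WORK AND SCOPE

The statements of Theorems 1, 3, and 4, the procedure, and the use of winner-conditioned domes belong to Anonymous (2027). That paper takes its parameter balls from Suzuki et al. (2014) and its dome support formula from Xiang et al. (2016).

Testing possible optimality with all rivals at their upper bounds is classical in interval optimization (Yaman et al., 2001). Both the original proof and (3) rely on this idea. The closest antecedent of (3) that we know is Prolubnikov (2020, Section 3.2). His greedy procedure retains items by comparison with the least upper bound and truncates the selected item's interval there. It admits every tied minimizer, so it yields $\mathcal S$ rather than $\mathcal S_{\rm tie}$. Equation (3) is also a set-valued analogue of the formula for the minimum of fuzzy truth values (Walker & Walker, 2005).

Appending an index to break ties is a standard device. Gupta et al. (2011) use lexicographically first solutions for selection from closed uncertainty intervals. Interval subtraction (Moore, 1966) and midpoint optimality (Micchelli & Rivlin, 1977) are standard as well. Our contribution is to derive the attribution results from one cutoff with the tie rule built in, and to obtain Proposition 2 from the same test.

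Both sharpness statements are relative to the stated information. A shared training sample, a known lower bound on the loss, or earlier rounds of computation may exclude further values. All guarantees assume valid bounds in real arithmetic.

## A PROOF OF CONDITIONAL SHARPNESS

*Proof of Proposition 2.* Fix a candidate $h$ and a displacement $e$ with $\|e\|\le\rho_h$. Convexity and smoothness give

$$w_h+d_h^\top e\le v_h\le w_h+d_h^\top e+\tfrac12\beta_h\|e\|^2.$$

Every value in this range is attained by one of the admissible functions

$$V_h(c_h+x)=w_h+d_h^\top x+\tfrac12s\|x\|^2,\qquad 0\le s\le\beta_h.$$

Optimizing over the ball shows that (5) gives the least and greatest attainable scores.

Candidates vary independently, so (3) applies with cutoff $m=(u,p)$. The least score at displacement $e$ is $w_h+d_h^\top e$. Thus $h$ can win at that displacement exactly when

$$(w_h+d_h^\top e,\ h)\le(u,p).$$

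Let $E_h$ be the set of such displacements in the ball. It is nonempty exactly when $(L_h,h)\le m$, that is, when $h\in\mathcal S_{\rm tie}$.

For $h\le p$, we have $E_h=C_h$. For $h>p$, the set $E_h$ is $C_h$ with its halfspace inequality made strict. In that case, if $e_0\in E_h$ and $e\in C_h$, then $(1-\lambda)e+\lambda e_0\in E_h$ for $0<\lambda\le1$. Hence $E_h$ has closure $C_h$ whenever it is nonempty.

The feasible attribution set is

$$\bigcup_{h\in\mathcal S_{\rm tie}}\{t_h^\top(c_h+e):e\in E_h\}\ -\ [\underline F_0,\overline F_0].$$

The union is finite, and the domes and baseline interval are compact. Its closure is therefore the stated set. Taking a closure does not change the supremum of $|z-y|$, so (4) proves the minimax claim. □
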